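# On Stationary Points of the Implicit Lagrangian and Global Uniqueness for Conic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita and Fukushima proved that a stationary point of the implicit Lagrangian solves the complementarity problem if the Jacobian at that point is positive definite. For an arbitrary closed convex cone in $R^n$, we determine exactly which Jacobians guarantee this conclusion: those whose *transpose* has the globally uniquely solvable (GUS) property. We then show that the transpose can be dropped for symmetric cones, with or without free variables. It can also be dropped for finite products of polyhedral, second-order, exponential, power and three-dimensional semialgebraic cones. It cannot be dropped in general. We construct a cone in $R^5$ and a matrix with the GUS-property whose implicit Lagrangian has a stationary point that is not a solution.

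**Key Words.** Conic complementarity problem, implicit Lagrangian, stationary point, GUS-property, symmetric cone, exponential cone.

## 1 Introduction

Let $K\subset R^n$ be a closed convex cone with dual cone $K^*$, and let $F:R^n\to R^n$. We consider the problem of finding $x$ with

$$[\mathrm{CP}]\qquad x\in K,\quad F(x)\in K^*,\quad x^TF(x)=0 .$$

When $F(x)=Ax+b$, we call it $\mathrm{LCP}(A,b)$. Fix $\alpha>1$. The implicit Lagrangian of Mangasarian and Solodov [1] is $M_\alpha(x)=\psi(x,F(x))$, where

$$\psi(x,y)=x^Ty+\frac1{2\alpha}\Big(\|P_K(x-\alpha y)\|^2-\|x\|^2+\|P_{K^*}(y-\alpha x)\|^2-\|y\|^2\Big) \tag{1}$$

and $P_K$ is the projection onto $K$. The following facts were proved for the orthant in [1, 2] and for general $K$ in [3, 4].

**Theorem 1.1** [1–4] *The function $M_\alpha$ is nonnegative and vanishes exactly at the solutions of CP. If the Jacobian $\nabla F(\bar x)$ is positive definite at a stationary point $\bar x$ of $M_\alpha$, then $\bar x$ solves CP.*

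For the orthant, positive definiteness can be weakened to the P-matrix property [5, 6]. The results we know for nonpolyhedral cones are of two kinds. Some assume positive definiteness of the Jacobian, possibly in a blockwise or directional form; see, e.g., [4, 7, 10]. Others give necessary and sufficient regularity conditions that also involve $\bar x$ and $F(\bar x)$; see [8] and [9, Theorem 10.3.4], and [6] for the orthant. Neither kind identifies the matrices for which the conclusion of Theorem 1.1 holds.

There is a natural candidate. A matrix $A$ has the *GUS-property* if $\mathrm{LCP}(A,b)$ has exactly one solution for every $b$ [11, 12]. On the orthant, these are the P-matrices. We therefore ask: *if the linearized problem is always uniquely solvable, must a stationary point of $M_\alpha$ be a solution, and conversely?*

We show that the exact condition, for every $K$, is the GUS-property of $\nabla F(\bar x)^T$ (Theorem 2.1). We then answer the question affirmatively for two classes of cones (Theorem 2.2):

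**(K1)** $K=\Omega\times R^m$, where $\Omega$ is a symmetric cone and $m\ge0$.

**(K2)** $K$ is a finite product of polyhedral cones, second-order cones, exponential cones, power cones and semialgebraic closed convex cones in $R^3$.

Here the exponential cone is the closure of $\{x\mid x_2>0,\ x_2e^{x_1/x_2}\le x_3\}$, and a power cone is $\{x\mid x_1,x_2\ge0,\ x_1^\theta x_2^{1-\theta}\ge|x_3|\}$ with $0<\theta<1$. For general cones, both implications fail (Theorem 3.1).

The main step is to show that the GUS-property is invariant under transposition for these two classes. For polyhedral cones this follows from Robinson's determinant criterion [13]. For a single second-order cone, the GUS-property was characterized by Yang and Yuan [14]. Our proof is topological. Topological methods have also been used by Ma and Sun [15], for a different question concerning Lipschitz stability. No Lipschitz property of the solution mapping is assumed here.

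## 2 Main Results

Let
$$\Gamma=\{(p,q)\in K\times K^*\mid p^Tq=0\}.$$
By Moreau's decomposition, $(p,q)\mapsto p-q$ is a homeomorphism of $\Gamma$ onto $R^n$. Define $N_A:\Gamma\to R^n$ by $N_A(p,q)=q-Ap$. The solutions of $\mathrm{LCP}(A,b)$ correspond to the points of $N_A^{-1}(b)$.

**Lemma 2.1** *The matrix $A$ has the GUS-property if and only if $N_A$ is injective. In that case, $N_A$ is a homeomorphism onto $R^n$.*

**Proof.** If $N_A$ is injective, it is a homeomorphism onto an open set, by invariance of domain. This set is a cone containing the origin, so it is $R^n$. The converse is clear. □

Given $x,y\in R^n$, Moreau's decomposition yields unique pairs $(p^1,q^1),(p^2,q^2)\in\Gamma$ such that

$$x-\alpha y=p^1-\alpha q^1,\qquad \alpha x-y=\alpha p^2-q^2. \tag{2}$$

**Lemma 2.2** *The relations (2) define a bijection between $R^n\times R^n$ and $\Gamma\times\Gamma$. The two pairs coincide if and only if $(x,y)\in\Gamma$. If $F$ is differentiable at $x$ and $y=F(x)$, then*

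$$\nabla M_\alpha(x)=(q^1-q^2)-\nabla F(x)^T(p^1-p^2). \tag{3}$$

**Proof.** Since $\alpha^2\ne1$, the system (2) has a unique solution $(x,y)$ for any two given pairs. If both pairs equal $(p,q)$, this solution is $(p,q)$. This proves the first two assertions.

We have $p^1=P_K(x-\alpha y)$ and $q^2=P_{K^*}(y-\alpha x)$. The gradient of $\frac12\|P_K(z)\|^2$ is $P_K(z)$. Hence (1) and (2) give

$$\nabla_x\psi=y+\frac{p^1-x}{\alpha}-q^2=q^1-q^2,\qquad \nabla_y\psi=x-p^1+\frac{q^2-y}{\alpha}=p^2-p^1 .$$

The chain rule yields (3). □

Formula (3) is the known gradient formula [2, 4]. Written in this way, it shows that stationarity means $N_{A^T}(p^1,q^1)=N_{A^T}(p^2,q^2)$, where $A=\nabla F(x)$.

**Theorem 2.1** *For any closed convex cone $K$, any matrix $A$ and any $\alpha>1$, the following are equivalent:*

*(a) $A^T$ has the GUS-property;*

*(b) for every $F$, each stationary point $\bar x$ of $M_\alpha$ with $\nabla F(\bar x)=A$ solves CP;*

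*(c) for every $b$, each stationary point of $M_\alpha$ for $F(x)=Ax+b$ solves $\mathrm{LCP}(A,b)$.*

**Proof.** Under (a), stationarity forces the two pairs in (2) to coincide, so (b) follows from Lemma 2.2. Clearly (b) implies (c).

If (a) fails, there are two distinct pairs in $\Gamma$ with the same image under $N_{A^T}$. Solve (2) for $(x,y)$ and put $b=y-Ax$. By Lemma 2.2, $x$ is stationary and is not a solution. Thus (c) fails. □

We now turn to the comparison of $A$ and $A^T$. Below, "definable" means definable in the real exponential field, which is o-minimal [16]. All cones in (K1) and (K2) are definable. We use $C^k$ cell decomposition, definable triviality and the additive Euler characteristic from [17].

For $u,v\in R^n$, define
$$\ell_{u,v}(p,q)=v^Tp-u^Tq,\qquad (p,q)\in\Gamma .$$
We call $(u,v)$ an *obstruction* for $K$ if there are a point $\bar z\in\Gamma$ and germs of sets at $\bar z$,
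$$\Gamma=X_0\supset X_1\supset\cdots\supset X_k\qquad(k\ge0),$$
with the following properties:

- Each $X_j$, $j\geq 1$, is the fixed set of a continuous definable involution of $X_{j-1}$ that fixes $\bar z$ and preserves $\ell_{u,v}$.
- $X_k$ is a topological manifold, possibly a point, on which $\ell_{u,v}$ is constant.

The next proof uses the Euler characteristic form of P. A. Smith's classical argument on fixed sets of involutions.

**Lemma 2.3** *Let $K$ be definable. If $(u,Au)$ is an obstruction for some $u\ne0$, then $A^T$ does not have the GUS-property.*

**Proof.** For a locally closed definable set $Y$ containing $\bar z$, let $\epsilon(Y)$ be the Euler characteristic of the local homology $H_*(Y,Y\setminus\{\bar z\})$. This is a topological invariant of the germ.

Let $\sigma$ be a continuous definable involution of this germ, with fixed set $Y^\sigma$. The function $d(z)=\|z-\bar z\|^2+\|\sigma z-\bar z\|^2$ is $\sigma$-invariant. By definable triviality, for small $\delta>0$ the set $Y\cap\{d\le\delta\}$ is a cone over the compact set $\Lambda=Y\cap\{d=\delta\}$, and likewise for $Y^\sigma$. Hence
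$$\epsilon(Y)=1-\chi(\Lambda),\qquad \epsilon(Y^\sigma)=1-\chi(\Lambda^\sigma).$$
Comparing $z$ with $\sigma z$ lexicographically splits $\Lambda\setminus\Lambda^\sigma$ into two definable sets that are exchanged by $\sigma$. Additivity of the Euler characteristic therefore gives $\epsilon(Y)\equiv\epsilon(Y^\sigma)\pmod 2$.

Put $\ell=\ell_{u,Au}$ and $Y_j=X_j\cap\{\ell\ge\ell(\bar z)\}$. Since $Y_k=X_k$ is a manifold, $\epsilon(Y_k)=\pm1$. Thus $\epsilon(Y_0)$ is odd.

On the other hand, $\ell=-u^TN_{A^T}$. If $A^T$ had the GUS-property, Lemma 2.1 would identify $Y_0$ with a closed half-space and $\bar z$ with a point of its boundary. This would give $\epsilon(Y_0)=0$. □

**Lemma 2.4** *Obstructions have the following properties.*

*(a) Let $C\subset K$ and $C'\subset K^*$ be mutually orthogonal convex cones with $\dim C+\dim C'=n$. Then every $(u,v)\in\operatorname{span}C\times\operatorname{span}C'$ is an obstruction.*

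*(b) If $(u_i,v_i)$ is an obstruction for $K_i$ for each $i$, then $((u_i),(v_i))$ is one for $\prod_i K_i$.*

*(c) If $T$ is invertible, $(u,v)$ is an obstruction for $K$ if and only if $(Tu,T^{-T}v)$ is one for $TK$.*

*(d) Let $T$ be an orthogonal involution with $TK=K$, whose fixed space $S$ contains $u$ and $v$. If $(u,v)$ is an obstruction for $K\cap S$ in the space $S$, then it is one for $K$.*

*(e) For $K=R_+$, every $(u,v)$ with $uv\le0$ is an obstruction.*

**Proof.** (a) The function $\ell_{u,v}$ vanishes on $\operatorname{ri}C\times\operatorname{ri}C'$, which is open in $\Gamma$ by invariance of domain. Take $k=0$.

(b) Apply the involutions in one factor at a time.

(c) Use the change of variables $(p,q)\mapsto(Tp,T^{-T}q)$.

(d) The involution $(p,q)\mapsto(Tp,Tq)$ preserves $\Gamma$ and $\ell_{u,v}$. Since $T$ commutes with $P_K$, the projections onto $K$ and $K\cap S$ agree on $S$. The fixed set is therefore the complementarity set of $K\cap S$ in $S$.

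(e) If $uv=0$, use (a). Otherwise, $\xi=|v|p-|u|q$ is a coordinate on $\Gamma$ in which $\ell_{u,v}=\pm|\xi|$. Use the involution $\xi\mapsto-\xi$. □

For symmetric cones we use the standard theory of Euclidean Jordan algebras [18]. We write $e$ for the identity and $E(c,\lambda)$ for the Peirce spaces of an idempotent $c$. The first step below is the Jordan algebra version of the well-known contragredient diagonalization of two positive semidefinite matrices.

**Lemma 2.5** *If $K$ is a symmetric cone and $(p,q),(p',q')\in\Gamma$, then $(u,v)=(p-p',q-q')$ is an obstruction.*

**Proof.** By Lemma 2.4(c), we may transform both pairs by $(T,T^{-T})$, where $T$ is any automorphism of $K$. Using a quadratic representation, we first arrange that $p+p'$ is an idempotent $c$. Put $f=e-c$ and $r=q+q'$.

Let $d\le c$ be the support idempotent of the component of $r$ in $E(c,1)$. Since $r\in K$ is orthogonal to $c-d$, it lies in $E(d+f,1)$. Its component in $E(d,1)$ is invertible in that subalgebra. By [18, Proposition VI.3.2], there is $z\in E(d,\frac12)\cap E(f,\frac12)$ such that the Frobenius transformation $\tau=\exp(2z\,\square\,d)$ satisfies
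$$\tau^{-1}r\in E(d,1)+E(f,1).$$
The transpose $\tau^T=\exp(2d\,\square\,z)$ fixes $c$, because
$$(d\,\square\,z)c=(d\circ z)\circ c+d\circ(z\circ c)-z\circ(d\circ c)=\tfrac14z+\tfrac14z-\tfrac12z=0 .$$
Taking $T=\tau^T$, we may therefore assume that $p+p'=c$ and that $q+q'$ has no component in $E(c,\frac12)$.

Now $p,p'\in E(c,1)$. Write $c=c_1+c_*+c_0$, where the summands are the spectral idempotents of $p$ in $E(c,1)$ for the eigenvalue $1$, the eigenvalues in $(0,1)$, and the eigenvalue $0$. Complementarity gives
$$q\in E(c_0+f,1),\qquad q'\in E(c_1+f,1).$$
The components of $q$ and $q'$ in $E(c,\frac12)$ thus lie in different spaces of the joint Peirce decomposition. Their sum is zero, so both vanish. Consequently,
$$u=c_1+u_*-c_0,\qquad v=-q'_1+q_0+v_f,$$
where $u_*\in E(c_*,1)$, $v_f\in E(f,1)$, $q_1'\in K\cap E(c_1,1)$ and $q_0\in K\cap E(c_0,1)$.

Diagonalizing in these four subalgebras gives a Jordan frame $\{e_i\}$ such that
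$$u=\sum_i u_ie_i,\qquad v=\sum_i v_ie_i,\qquad u_iv_i\le0 .$$
The quadratic representations of the elements $e-2e_i$ are commuting orthogonal involutions that preserve $K$. Their common fixed space is the span of the frame, which meets $K$ in an orthant. The result follows from Lemma 2.4(d), (b) and (e). □

For class (K2), we use tangent vectors of $\Gamma$ in place of differences of its points.

**Lemma 2.6** *Let $K$ belong to (K2), and let $t\mapsto(p(t),q(t))$ be a definable $C^1$ curve in $\Gamma$ on an open interval. Then $(u,v)=(\dot p(t),\dot q(t))$ is an obstruction for all $t$ in some open subinterval.*

**Proof.** By Lemma 2.4(b), it suffices to treat the factors one at a time, shrinking the interval at each step.

If $K$ is polyhedral, we may assume that $p(t)$ stays in the relative interior of one face $C$. Then $q(t)$ lies in $C'=K^*\cap C^\perp$, and Lemma 2.4(a) applies.

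Next, let $K$ be one of the nonpolyhedral cones in $R^3$ listed in (K2). Both $K$ and $K^*$ then have interior points. If $q$ or $p$ vanishes on a subinterval, use Lemma 2.4(a) with $(C,C')=(K,\{0\})$ or $(\{0\},K^*)$. Otherwise, by definability, we may assume that both are nonzero and that each of their rays is constant or moves with nonzero velocity. Three cases remain.

*Case 1: The ray of $q$ is constant and $K\cap q^\perp$ is two-dimensional, or the ray of $p$ is constant and $K^*\cap p^\perp$ is two-dimensional.*

Apply Lemma 2.4(a) to the two-dimensional face and the constant ray. This case includes the situation in which exactly one ray moves.

*Case 2: Both rays are constant, and $K\cap q^\perp$ and $K^*\cap p^\perp$ are rays.*

Choose linear coordinates in which $p$ and $q$ are positive multiples of $(1,0,0)$ and $(0,0,1)$. Near $(1,0,0)$, the section $K\cap\{x_1=1\}$ is given by $x_3\ge\varphi(x_2)$. Here $\varphi$ is convex and $C^1$, $\varphi(0)=\varphi'(0)=0$, and $\varphi$ is positive and $C^2$ away from $0$. The corresponding part of $\Gamma$ has coordinates $(w,\rho,s)$, with $w,\rho>0$ and $s$ small:

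$$p=w\,(1,\ s,\ \varphi(s)),\qquad q=\rho\,(s\varphi'(s)-\varphi(s),\ -\varphi'(s),\ 1). \tag{4}$$

The ratio $s\varphi''(s)/\varphi'(s)$ is bounded near $0$, for the following reasons.

- For a semialgebraic cone, use the Puiseux expansions of $\varphi$ on the two sides of $0$.
- For a power cone, $\varphi$ is analytic or, in suitable coordinates, a power of $|s|$.
- For the exponential cone, the rays with $x_2=0$ in its original coordinates fall under Case 1. The boundary is analytic at all other rays.

We have $u=(\beta,0,0)$ and $v=(0,0,\gamma)$. If $\gamma=0$, use Lemma 2.4(a). Otherwise,
$$\ell_{u,v}=\gamma w\varphi-\beta\rho(s\varphi'-\varphi),\qquad \partial_s\ell_{u,v}=\gamma w\varphi'-\beta\rho s\varphi'' .$$
Take a point with $s=0$ and $w/\rho$ sufficiently large. Near this point, $\partial_s\ell_{u,v}$ has the sign of $\gamma s$ for $s\neq0$. Hence $\xi=\operatorname{sign}(s)|\ell_{u,v}|^{1/2}$ can replace $s$ as a definable local coordinate, and $\ell_{u,v}=\pm\xi^2$. Use the involution $\xi\mapsto-\xi$.

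*Case 3: Both rays move.*

The boundary of $K$ is $C^2$ outside finitely many rays, which we may assume that $p(t)$ avoids. For fixed $t$, choose coordinates (4) in which the current point is $(\bar w,\bar\rho,0)$, with $\varphi\in C^2$ and $\varphi(0)=\varphi'(0)=0$. Differentiating (4) gives
$$u=(u_1,u_2,0),\qquad v=(0,v_2,v_3),\qquad \bar wv_2+\bar\rho\,\varphi''(0)u_2=0 .$$
Moreover, $v_2\ne0$ because the ray of $q$ has nonzero velocity. We have $\ell_{u,v}=sh$, where
$$h=w\Big(v_2+v_3\frac{\varphi}{s}\Big)+\rho\Big(u_2\frac{\varphi'}{s}-u_1\Big(\varphi'-\frac{\varphi}{s}\Big)\Big).$$
The function $h$ extends continuously to $s=0$ and vanishes at $(\bar w,\bar\rho,0)$. It is affine in $w$, with nonzero coefficient for small $s$. Thus $(h,\rho,s)$ are definable local coordinates. Use the involution $(h,s)\mapsto(-h,-s)$.

Finally, let $K$ be a second-order cone of dimension greater than three. As before, we may assume that $p$ and $q$ are nonzero. Then $p=w(1,\zeta)$ and $q=\rho(1,-\zeta)$ with $\|\zeta\|=1$. For fixed $t$, choose a plane $\Pi$ containing $\zeta$ and $\dot\zeta$, and apply Lemma 2.4(d) with $S=R\times\Pi$. In the resulting three-dimensional second-order cone, the calculation of Case 2 applies if $\dot\zeta=0$, and that of Case 3 applies otherwise. □

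The implicit Lagrangian itself supplies the curves to which we apply this lemma.

**Lemma 2.7** *Let $K$ be any closed convex cone.*

*(a) If $\mathrm{LCP}(A,0)$ has only the zero solution, then $M_\alpha$ is coercive for every $F(x)=Ax+b$.*

*(b) If $A^T$ has the GUS-property and $A$ does not, then $N_A^{-1}(b)$ is infinite for some $b$.*

**Proof.** (a) The function $\psi$ is continuous and positively homogeneous of degree two. By assumption, $\psi(x,Ax)>0$ on the unit sphere. Hence $\psi(x,Ax+b)/\|x\|^2$ is bounded away from zero for large $\|x\|$.

(b) If $\mathrm{LCP}(A,0)$ has a nonzero solution, it has a ray of solutions. Otherwise, choose $b$ for which there are at least two solutions, using Lemma 2.1. Suppose that there are only finitely many. They are then strict minimizers of the coercive $C^1$ function $M_\alpha$. By the finite-dimensional mountain pass theorem [19, Theorem II.1.1], $M_\alpha$ has a stationary point that is not a local minimizer. This point is not a solution, contrary to Theorem 2.1. □

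These lemmas combine to give the principal theorem.

**Theorem 2.2** *Let $K$ belong to (K1) or (K2), and let $\alpha>1$. For any matrix $A$, the following are equivalent:*

*(a) $A$ has the GUS-property;*

*(b) $A^T$ has the GUS-property;*

*(c) for every $F$, each stationary point $\bar x$ of $M_\alpha$ with $\nabla F(\bar x)=A$ solves CP.*

**Proof.** Theorem 2.1 gives the equivalence of (b) and (c). It suffices to show that (b) implies (a), since we may then exchange $A$ and $A^T$. Suppose that (b) holds and (a) fails.

In class (K1), take two distinct points of $\Gamma$ with the same image under $N_A$. Their difference has the form $(u,Au)$ with $u\ne0$. Its component in $\Omega$ is an obstruction by Lemma 2.5, and its component in $R^m$ is one by Lemma 2.4(a). Hence $(u,Au)$ is an obstruction.

In class (K2), Lemma 2.7 gives an infinite definable set $N_A^{-1}(b)$. By cell decomposition, this set contains a definable $C^1$ curve with nonvanishing derivative. Differentiating $q(t)=Ap(t)+b$ shows that the derivative has the form $(u,Au)$ with $u\ne0$. By Lemma 2.6, it is an obstruction for some $t$.

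In both cases, Lemma 2.3 contradicts (b). □

In particular, for these cones, if $F$ is differentiable and $\nabla F(x)$ has the GUS-property everywhere, then every stationary point of $M_\alpha$ solves CP.

This condition is weaker than positive definiteness even on an irreducible cone. On the semidefinite cone, the mapping $X\mapsto QXQ^T$ has the GUS-property whenever $Q+Q^T$ is positive definite [20]. For
$$Q=\begin{pmatrix}1&2\\-2&1\end{pmatrix},$$
we have $\langle X,QXQ^T\rangle=-3\|X\|^2$ for every symmetric $X$ of trace zero. This mapping is covered by Theorem 2.2, although it is not monotone.

## 3 A Counterexample

Theorem 2.2 does not extend to all cones, or even to all semialgebraic ones. Write $x=(w_1,w_2,t_1,t_2,s)\in R^5$, and define

$$K=\Big\{x\ \Big|\ w_1,w_2,t_1,t_2\ge0,\ \ -\sqrt{w_2t_2}\le s\le\sqrt{w_1t_1}\Big\},$$

$$Bx=(w_1+w_2-t_1,\ \ w_1+w_2-t_2,\ \ w_1+t_1,\ \ w_2+t_2,\ \ s+w_1-w_2).$$

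The cone $K$ is closed, convex and pointed, and it has interior points.

**Theorem 3.1** *On this cone, $B$ has the GUS-property and $B^T$ does not. Consequently, for every $\alpha>1$:*

*(a) $\mathrm{LCP}(B,b)$ is uniquely solvable for every $b$, but for some $b$ its implicit Lagrangian has a stationary point that is not a solution;*

*(b) for every $b$, all stationary points of the implicit Lagrangian of $\mathrm{LCP}(B^T,b)$ are solutions, but for some $b$ the solution is not unique.*

**Proof.** The pairs
$$(p^1,q^1)=\big((1,0,0,0,0),(0,0,0,1,0)\big),\qquad (p^2,q^2)=\big((0,1,0,0,0),(0,0,1,0,0)\big)$$
belong to $\Gamma$ and satisfy $q^1-q^2=B^T(p^1-p^2)$. Thus $B^T$ does not have the GUS-property.

To treat $B$, let $(x,y)\in\Gamma$ and write $y=(\omega_1,\omega_2,\tau_1,\tau_2,\sigma)$. Since $y\in K^*$, we have $\omega_j,\tau_j\ge0$. Also, $\sigma=0$ whenever $\omega_1=\omega_2=0$, as is seen by testing $y$ against points of $K$ with large $w_j$ and small $t_j$. The point $x$ minimizes the linear function defined by $y$ over $K$, and $K$ is invariant under $(w_j,t_j)\mapsto(\theta w_j,t_j/\theta)$ for $\theta>0$. Hence

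$$\omega_jw_j=\tau_jt_j,\qquad j=1,2. \tag{5}$$

Now let $x$ and $x'$ solve the same problem $\mathrm{LCP}(B,b)$, with $y=Bx+b$ and $y'=Bx'+b$. Let $\Delta$ denote the unprimed value minus the primed value. Put $S=w_1+w_2$ and $D=w_1-w_2$. We claim:

$(*)$ *If $\Delta s\ge0$ and $\Delta w_1<0$, then $\Delta S\ge0$. Equality requires $t_1=t_1'=\omega_1=\omega_1'=0$.*

In proving this, we drop the index $1$. By the definition of $B$, we have $\Delta S=\Delta\omega+\Delta t$ and $\Delta\tau=\Delta w+\Delta t$. Note that $w'>w\ge0$.

*Case 1: $\omega'>0$.*

By (5), $\tau',t'>0$. Minimality of $x'$ then gives $w't'=\max\{s',0\}^2$. Since $s\ge s'$, it follows that $wt\ge w't'>0$. Thus $w>0$ and $t>t'$, and (5) yields
$$\Delta\omega=\frac{t}{w}\tau-\frac{t'}{w'}\tau'\ge\frac{t'}{w'}\Delta\tau .$$
Therefore
$$w'\Delta S\ge(t'\Delta w+w'\Delta t)+t'\Delta t>0 .$$
Here the term in parentheses is nonnegative, because $t'w+w't\ge2\sqrt{wtw't'}\ge2w't'$.

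*Case 2: $\omega'=0$.*

Then $\Delta\omega=\omega\ge0$, and $\tau't'=0$ by (5). If $\tau'=0$, then $\Delta t\ge-\Delta w>0$, so $\Delta S>0$. If $t'=0$, then $\Delta S=\omega+t\ge0$, with equality only if $\omega=t=0$. This proves $(*)$.

Exchanging the indices $1$ and $2$ and changing the sign of the last coordinate preserves $K$ and $B$. Applying this symmetry and exchanging the two solutions, we obtain:

$(**)$ *If $\Delta s\ge0$ and $\Delta w_2>0$, then $\Delta S\le0$. Equality requires $t_2=t_2'=\omega_2=\omega_2'=0$.*

Suppose that $\Delta s\ge0$ and $\Delta D<0$. Then $\Delta w_1<0$ or $\Delta w_2>0$. By $(*)$ and $(**)$, each of these inequalities implies the other. Hence $\Delta S=0$, and all of $t_j,t_j',\omega_j,\omega_j'$ vanish. It follows that $s=s'=0$ and $\sigma=\sigma'=0$. But then $\Delta D=\Delta\sigma-\Delta s=0$, a contradiction.

Thus $\Delta s\ge0$ implies $\Delta D\ge0$. Exchanging the solutions, $\Delta s\le0$ implies $\Delta D\le0$. In particular, $\Delta s\,\Delta D\ge0$. Complementarity gives
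$$0\ge\Delta x^T\Delta y=(\Delta S)^2+(\Delta t_1)^2+(\Delta t_2)^2+(\Delta s)^2+\Delta s\,\Delta D .$$
Hence $\Delta S=\Delta t_1=\Delta t_2=\Delta s=0$, and the two implications above give $\Delta D=0$. Therefore $x=x'$, and $B$ has the GUS-property by Lemma 2.1.

Assertions (a) and (b) now follow from Theorem 2.1. □

For an explicit instance of (a), take $\alpha=2$ and $b=(-7,1,2,-2,5)$. At $\bar x=(-1,4,-2,2,0)$ we have $B\bar x+b=(-2,2,-1,4,0)$. The pairs determined by (2) are $3(p^1,q^1)$ and $3(p^2,q^2)$, with $p^i,q^i$ as in the proof. Hence $\nabla M_2(\bar x)=0$ by (3), although $\bar x\notin K$.

## 4 Descent Method

Theorem 2.2 also determines when steepest descent on $M_\alpha$ solves a linear problem. Let $F(x)=Ax+b$. Since projections are nonexpansive, $\nabla M_\alpha$ has a global Lipschitz constant $L>0$ that does not depend on $b$. Fix $0<\eta<2/L$, and consider

$$x^{k+1}=x^k-\eta\nabla M_\alpha(x^k),\qquad k=0,1,2,\ldots. \tag{6}$$

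**Theorem 4.1** *Let $K$ belong to (K1) or (K2), and let $\alpha>1$. The sequence (6) converges to a solution of $\mathrm{LCP}(A,b)$ for every $b$ and every $x^0$ if and only if $A$ has the GUS-property.*

**Proof.** Suppose that $A$ has the GUS-property. The Lipschitz continuity of the gradient gives
$$M_\alpha(x^{k+1})\le M_\alpha(x^k)-\eta\Big(1-\frac{\eta L}{2}\Big)\|\nabla M_\alpha(x^k)\|^2 .$$
Hence $\nabla M_\alpha(x^k)\to0$, and $\{x^k\}$ is bounded by Lemma 2.7(a). By Theorem 2.2, every accumulation point is the unique solution, so the whole sequence converges to it.

If $A$ does not have the GUS-property, Theorems 2.2 and 2.1 give a vector $b$ and a stationary point that is not a solution. The iteration started at this point does not move. □

## 5 Conclusion

Over any closed convex cone, the exact Jacobian condition under which stationary points of the implicit Lagrangian are solutions is the GUS-property of the transposed Jacobian. For the classes (K1) and (K2), it is equivalent to the GUS-property of the Jacobian itself. In dimension five, neither property implies the other.

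We have not decided whether the equivalence can fail for a cone in $R^4$. Our two arguments also do not cover the product of a semidefinite cone of order at least three with an exponential cone or a general power cone.
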